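# Exact Trade-offs between Rounds, Function Evaluations, and Bits in Decentralized Quadratic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a jointly trained model requires knowing how it responds to a hyperparameter. This response involves the inverse of a $q\times q$ Hessian that is spread over several agents. The agents can measure and exchange their whole Hessians in one round, at a cost of order $q^2$, or exchange vectors over many rounds. We determine the cost for every number of rounds in between. For a quadratic lower level, let $m$ be the polynomial degree needed to approximate the inverse to the target accuracy, and suppose there are at least $m+2$ agents. With $R$ rounds, put $j=\lceil (m+2)/(2R)\rceil-1$. The optimal number of function evaluations and the optimal number of communicated bits are both $\Theta(q^{m/(m+1)})$ if $j=0$, and $\Theta(q^{2-1/j})$ otherwise. One stochastic zeroth-order protocol attains both bounds. The lower bounds hold for all randomized protocols with arbitrary local computation. In particular, a linear cost is possible exactly when $4R\ge m+2$, and one round fewer raises the cost to at least $q^{3/2}$.

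## 1 Introduction

In decentralized bilevel optimization, agents choose an upper variable by assessing a model trained on all of their data. The hypergradient contains the product $JH^{-1}b$, where $J$, $H$ and $b$ are network averages of local derivatives. Local inverses cannot simply be averaged, so computing this product requires interaction.

The DZBO method (Anonymous, 2027) computes it from function values. It uses $O(\epsilon^{-3})$ evaluations per agent and equally many communication rounds, because the agents communicate after every few evaluations. Evaluations, however, can run in parallel or be spent on local training, whereas each synchronization makes the whole network wait.

The two kinds of stencil in DZBO suggest that these resources can be traded. Its *matrix-action* stencil uses two random directions and can be scheduled in advance. Its *direct-product* stencil points one direction along the current iterate. The latter has a second-moment bound smaller by a factor of order $q$, but must wait for the previous exchange. That paper leaves open whether this factor carries over to the complexity of the whole problem.

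Standard lower-bound arguments do not settle the trade-off. Messages may encode anything, so a restriction to the span of past gradients is unjustified. Reductions to a small subspace fail once the budget exceeds $q$. An agent can also run many adaptive local steps between two exchanges.

We therefore ask: *If the agents may synchronize only $R$ times, how many function evaluations and how many bits do they need?*

### 1.1 Main Contributions

- **An exact trade-off.** For quadratic problems we determine both costs up to factors independent of $q$ (Theorem 5.3). The exponents change exactly at Chebyshev's approximation errors for $1/t$.
- **A protocol that propagates random probes.** Iterating from $b$ takes about $m$ rounds. Probes that start in the middle of the product reduce this to about $m/4$ at linear cost, and to fewer rounds at subquadratic cost.
- **Unrestricted lower bounds.** A rotation identity reduces the problem to correlating with one multilinear form of independent inputs. We bound this correlation by splitting each input according to the round in which it is exposed.

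## 2 Related Work

**Zeroth-order and distributed optimization.** Aghasi et al. (2025) solve smooth bilevel problems with $O((p+q)\epsilon^{-2})$ evaluations, where $p$ is the upper dimension. Recent lower bounds concern sequential calls to first-order bilevel oracles (Gu et al., 2026) or single-level value oracles (Xia & Yuan, 2026). Arjevani & Shamir (2015) split a chain among machines to bound the rounds of structurally restricted algorithms. They also prove a quadratic bit bound for one-round minimization. Our lower bounds cover every fixed number of rounds without a structural restriction.

**Sketching and matrix functions.** The closest algorithms estimate Schatten norms. For even $k\ge4$, one linear sketch needs $\Theta(q^{2-4/k})$ measurements (Li et al., 2014; Li & Woodruff, 2016). With $\lceil k/2\rceil$ passes, $O(q^{1-1/(k-1)})$ words suffice (Braverman et al., 2018). Our upper bounds for $R=1$ and for $j=0$ adapt these estimators. Kong & Valiant (2018) use polynomial approximation to estimate regression error from sublinearly many samples. Kacham & Woodruff (2023) bound the rounds needed for low-rank recovery from subquadratically many measurements. Approximation degree also governs matrix-vector complexity (Dereziński et al., 2026). We borrow the tridiagonal realization of a dual polynomial from Montanaro & Shao (2024), and a rotation argument for adaptive queries from Rashtchian et al. (2020).

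**Communication complexity.** Our hard instance extends the vector-in-subspace problem (Raz, 1999; Klartag & Regev, 2011) to a chain. Reducing a testing problem to a low-degree correlation follows Raz & Tal (2019) and Bansal & Sinha (2021). Our splitting step is related to the protocol cleaning of Girish et al. (2023), and Girish et al. (2024) prove round-dependent correlation bounds for quantum queries. To our knowledge, the intermediate upper bounds and the matching lower bounds in Table 1 are new.

Table 1: Optimal exponent of $q$, for both evaluations and bits.

| Degree $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $R=1$ | 1 | 1 | 3/2 | 3/2 | 5/3 | 5/3 | 7/4 | 7/4 |
| $R=2$ | 1/2 | 2/3 | 1 | 1 | 1 | 1 | 3/2 | 3/2 |
| $R=3$ | 1/2 | 2/3 | 3/4 | 4/5 | 1 | 1 | 1 | 1 |
| $R=5$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 | 8/9 |

## 3 Problem Formulation and Preliminaries

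**Bilevel objective.** For $x\in\mathbb R$ and $y\in\mathbb R^q$, each of $n$ agents has sample losses

$$F_i(x,y;\xi)=\tfrac12x^2-b_{i,\xi}^\top y,\qquad G_i(x,y;\xi)=\tfrac12y^\top H_{i,\xi}y-x\,a_{i,\xi}^\top y,$$

with $H_{i,\xi}$ symmetric. Write $H_i,a_i,b_i$ for the means over $\xi$, and $H,a,b$ for their averages over agents. Unmarked norms are Euclidean or spectral.

**Assumption 3.1 (Geometry and moments).** For fixed $0<\lambda<1$, we have $H_i\succeq\lambda I$, $H\preceq I$ and $\|a\|,\|b\|\le1$. The norms of $H_{i,\xi},a_{i,\xi},b_{i,\xi}$ have second moments at most $B^2$.

The shared lower solution is $xH^{-1}a$, so the outer objective satisfies $\Phi'(x)=x-b^\top H^{-1}a$. Achieving $\mathbb E|\Phi'(\hat x)|^2\le\epsilon$ is thus the case $\varphi(t)=1/t$ of the task

$$\mathbb E(\hat x-\theta)^2\le\epsilon,\qquad \theta=b^\top\varphi(H)a.\tag{1}$$

We treat any known continuous $\varphi$ on $[\lambda,1]$. For example, $\varphi(t)=-(t+x)^{-2}$ gives the sensitivity to a ridge parameter $x\ge0$.

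**Protocols and costs.** In each round, every agent computes locally, evaluating its losses adaptively and reusing samples as it wishes. All agents then broadcast simultaneously. The output is a function of the broadcasts and a shared random string. A neighbor exchange is a special case of a broadcast, and a broadcast takes $D$ exchanges on a graph of diameter $D$.

Among $R$-round protocols that achieve (1) on every instance satisfying Assumption 3.1, define two worst-case costs:

- $\mathsf Q_R$ is the least total number of evaluations, with unrestricted messages. We write $\mathsf Q_\infty$ when rounds are unlimited.
- $\mathsf C_R$ is the least total number of bits, even if each agent knows its own data exactly.

**Approximation degree.** Let $E_k$ be the least uniform error in approximating $\varphi$ on $[\lambda,1]$ by a polynomial of degree at most $k$.

**Assumption 3.2 (Accuracy).** For some $m\ge1$, $E_m<\sqrt\epsilon<E_{m-1}$.

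For $\varphi(t)=1/t$ and $\kappa=1/\lambda$, Chebyshev's formula (Meinardus, 1967) is

$$E_k=\frac{\kappa-1}{2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.$$

Throughout,

$$j=\left\lceil\frac{m+2}{2R}\right\rceil-1,\qquad e(m,R)=\begin{cases}m/(m+1),&j=0,\\ 2-1/j,&j\ge1.\end{cases}\tag{2}$$

Asymptotics are in $q$. The constants $c,C$ may depend on $\varphi,\lambda,\epsilon,n,B,R$.

## 4 Sensitivity Estimation in Few Rounds

The protocol estimates the moments $b^\top H^\ell a$ for $0\le\ell\le m$ in parallel. It then combines them using the best approximating polynomial.

### 4.1 Quantized Direct Products

Let $M$ be $H$, $a$ or $b$, viewing the last two as one-column matrices. Given a common input $u$ and a direction $w\in\mathbb R^q$, agent $i$ obtains $w^\top M_{i,\xi}u$ from at most four evaluations of one fresh sample:

$$w^\top H_{i,\xi}u=\tfrac14\sum_{\tau,\tau'=\pm1}\tau\tau'\,G_i(0,\tau w+\tau'u;\xi),$$

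$$w^\top a_{i,\xi}=G_i(0,w;\xi)-G_i(1,w;\xi),\qquad w^\top b_{i,\xi}=-F_i(0,w;\xi).$$

The agent divides by $\|u\|$, rounds without bias to an adjacent integer, and broadcasts that integer in signed unary. Let $[w,M,u]$ be $\|u\|$ times the average broadcast value, or zero if $u=0$.

A *step of width $s$* takes one round and maps

$$u\longmapsto\frac1s\sum_{k=1}^s w_k\,[w_k,M,u],\qquad w_k\sim\mathcal N(0,I_q).\tag{3}$$

This is the direct product of DZBO, batched and quantized, with directions shared among agents.

### 4.2 Random Probes and the Complete Algorithm

For a standard Gaussian $\omega$, we have $\mathbb E(H^R\omega)(H^R\omega)^\top=H^{2R}$. A probe therefore covers $2R$ factors of the product in $R$ rounds, without waiting for $a$ or $b$.

**Algorithm 1 (Estimate of $b^\top H^\ell a$).** The input is a constant $S\ge1$. All widths are rounded up.

*Case $j=0$.* Put $s=Sq^{m/(m+1)}$.

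1. Split the $\ell+2$ factors into two nonempty lists $(a,H,\dots,H)$ and $(b,H,\dots,H)$, each of length at most $R$.
2. In each list, start from the scalar $1$ and apply steps of width $s$ for all factors but the last. Call the results $z,z'$ and the last factors $M,M'$.
3. Return $s^{-1}\sum_{k\le s}[w_k,M,z]\,[w_k,M',z']$. The two brackets share a fresh direction $w_k$ but use independent samples and rounding.

*Case $j\ge1$.* Put $t=Sq^{1-1/j}$. Write $\ell=\sum_{k=0}^j(\ell_k+\ell_k')$ in nonnegative integers, with $\ell_0,\ell_0'\le R-1$ and all other terms at most $R$. This is possible by (2).

1. Estimate $H^{\ell_0}a$ and $H^{\ell_0'}b$ by $z$ and $z'$, using steps of width $Sq$.
2. At the same time, for each $1\le k\le j$, draw $t$ standard Gaussian probes. From each probe run two independent chains of $\ell_k$ and $\ell_k'$ steps, with $M=H$ and width $q$. Call their results $v,v'$, and let $K_k$ be the average of $vv'^\top$ over the probes.
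3. Return $z'^\top K_j\cdots K_1z$.

## 5 Complexity Analysis

We first state a variance bound and a correlation bound, and then the resulting trade-off. All proofs are in Appendix A.

### 5.1 Estimation and Correlation Bounds

**Theorem 5.1 (Moment estimation).** *Under Assumption 3.1, Algorithm 1 is unbiased and has variance at most $C/S$. It uses at most $R$ rounds, $O(Sq^{e(m,R)})$ evaluations, and the same order of bits in expectation.*

The lower bound rests on the following *chain game*. Let $Z_0,Z_{m+1}\sim\mathcal N(0,I_d)$ and let $Z_1,\dots,Z_m$ be Haar matrices in $O(d)$, all independent. Put

$$T=Z_{m+1}^\top Z_m\cdots Z_1Z_0.$$

Player $i$ holds $V_i$, where $V_i=Z_i$ at the two ends and $V_i=\sqrt d\,Z_i$ otherwise. Matrices carry the Frobenius inner product.

A deterministic protocol has *cost $N$* in either of two cases:

- Each player broadcasts at most $N$ bits.
- Each player broadcasts the results of at most $N$ linear measurements of $A_iV_i+g_i$. Here $A_i$ is a fixed linear map with norm bounded by a constant, and $g_i$ is an independent standard Gaussian drawn once. Each measurement may depend on earlier broadcasts and on that player's earlier results.

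**Theorem 5.2 (Correlation with the chain).** *Let $d^{1/4}\le N\le d^2$. If $\chi\in[-1,1]$ is determined by the transcript of an $R$-round protocol of cost $N$, then, uniformly over such protocols,*

$$|\mathbb E\chi T|\le C\min\left\{d\,(N/d^2)^j,\ N^{m+1}/d^m\right\}^{1/2}+o(1).$$

### 5.2 Round and Resource Complexity

**Theorem 5.3 (Exact trade-off).** *Under Assumptions 3.1 and 3.2, let $B\ge n\ge m+2$. For every fixed $R\ge1$,*

$$\mathsf Q_R=\Theta\big(q^{e(m,R)}\big),\qquad \mathsf C_R=\Theta\big(q^{e(m,R)}\big),\qquad \mathsf Q_\infty=\Theta\big(q^{m/(m+1)}\big).$$

*A single protocol attains the upper bounds on $\mathsf Q_R$ and $\mathsf C_R$, for every $n$ and $B$. The lower bounds hold even without sample noise.*

Both costs are thus $o(q)$ exactly when $2R\ge m+2$, and $O(q)$ exactly when $4R\ge m+2$. With fewer rounds they are $\Omega(q^{3/2})$. The bit bound also applies to methods that use gradients, Hessians or exact local solves.

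**Corollary 5.4 (Consequences for DZBO).** *Let $\varphi(t)=1/t$.*

1. *The lower bounds of Theorem 5.3 also hold for a class satisfying Assumptions 3.2–3.5 of Anonymous (2027), with constants independent of $q$.*
2. *If evaluation points must be fixed at the start of each round, the bounds on $\mathsf Q_R$ hold for all $n\ge1$ and $B\ge1$.*
3. *On the class of Section 3, the full and vector modes of DZBO need $\Omega(q^{2-1/\lceil m/2\rceil})$ evaluations under any tuning. Direct products, used as in Algorithm 1, need $O(q^{m/(m+1)})$.*

The ratio in part 3 is $q^{1-O(1/m)}$. Hence nearly all of the variance advantage of direct products carries over to the complete problem.

## 6 Conclusion

For quadratic bilevel problems with enough agents, the approximation degree and the number of rounds determine the dimension exponent of both evaluations and bits. Parallel four-point stencils attain this exponent. Neither local adaptivity nor longer messages lowers the evaluation exponent, and derivative access does not lower the bit exponent. Appendix B lists the cases that remain open.

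## A Technical Lemmas and Complexity Proofs

We first analyze the estimator. We then bound correlations in the chain game and embed that game in a bilevel instance.

### A.1 Proof of Theorem 5.1

*Proof strategy.* The intermediate vectors may be very noisy, but their noise is spread over all directions. We therefore track the spectral norm of their covariance.

For a random vector with $\|\mathbb Ez\|\le1$, put $\Lambda(z)=1+q\|\operatorname{Cov}z\|$. Then $\mathbb E\|z\|^2\le\Lambda(z)$. Suppose that, given $z$, a vector $z^+$ has mean $Mz$ with $\|M\|\le1$, and covariance at most $(C/s)\|z\|^2I$. The law of total covariance gives

$$\Lambda(z^+)\le(1+Cq/s)\Lambda(z).\tag{4}$$

For independent $z,z'$ with means of norm at most one, conditioning on $z'$ gives

$$\operatorname{Var}\langle z,z'\rangle\le\|\operatorname{Cov}z\|\Lambda(z')+\|\operatorname{Cov}z'\|=\frac{\Lambda(z)\Lambda(z')-1}{q}.\tag{5}$$

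Given $w$ and $u$, the bracket $[w,M,u]$ has mean $w^\top Mu$. Its second moment is at most $w^\top Qw+\|u\|^2$, where

$$Q=\frac1n\sum_i\mathbb E\,M_{i,\xi}uu^\top M_{i,\xi}^\top,\qquad\operatorname{tr}Q\le B^2\|u\|^2.$$

Since $\mathbb E(w^\top Qw)^2\le3(\operatorname{tr}Q)^2$, Cauchy–Schwarz shows that step (3) satisfies the hypothesis of (4).

*Case $j=0$.* Given $z,z'$, the output has mean $\langle Mz,M'z'\rangle$ and variance at most $C\|z\|^2\|z'\|^2/s$. It is therefore unbiased. There are $\ell$ earlier steps, so (4) and (5) bound its variance by

$$\frac{(1+Cq/s)^{\ell+1}-1}{q}\le\frac CS.$$

The last inequality uses $q/s\le q^{1/(m+1)}/S$ and $\ell\le m$.

*Case $j\ge1$.* Given a probe $\omega$, the vectors $v,v'$ are independent with means $H^{\ell_k}\omega$ and $H^{\ell_k'}\omega$. By (4) and homogeneity, their covariances are at most $C\|\omega\|^2I/q$. Hence $\mathbb EK_k=H^{\ell_k+\ell_k'}$. Gaussian fourth moments give $\mathbb E\langle u,v\rangle^2\langle u',v'\rangle^2\le C$ for unit $u,u'$.

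Multiplication by $K_k$ thus satisfies (4) with $s=t$. The output is unbiased, with variance at most

$$\frac{(1+C/S)^{2R}(1+Cq/t)^j-1}{q}\le\frac CS.$$

The two cases use $O(s)$ and $O(tq)$ brackets, respectively. Each broadcast integer has expected magnitude at most $B+1$. All chains run in parallel and have at most $R$ stages. ∎

### A.2 Posterior Bounds and Input Splitting

Consider a protocol of cost $N$ in the chain game. Let $\mathcal F_r$ be generated by its transcript after round $r$.

We use the standard subgaussian bound

$$\mathbb E\exp\langle u,V_i\rangle\le\exp(C\|u\|^2),\tag{6}$$

where the norm is Frobenius for matrices. For Haar matrices, (6) follows from concentration on each component of $O(d)$, on which linear functions have mean zero (Meckes, 2019, Chapter 5).

**Lemma A.1 (Posteriors).** *Given $\mathcal F_r$, the $V_i$ are independent. The posterior of $V_i$ is determined by $\mathcal F_{r-1}$ and player $i$'s broadcast in round $r$. There is $K=CN$ such that, with probability at least $1-Re^{-N}$, all these posteriors have density at most $e^K$ relative to their priors.*

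*Proof.* In the measurement case, orthonormalize each player's measurements against its earlier ones. Each result then contains fresh standard Gaussian noise. Pad with pure-noise results so that every player reports exactly $N$ numbers per round.

In both cases, the likelihood $p(o\mid V)$ of a transcript prefix $o$ is a product of one factor per player. This proves the first two claims.

We next show that

$$p(o\mid V)\le1,\qquad\int\sqrt{p(o)}\,do\le e^{CN}.$$

For bits, use counting measure and note that there are at most $e^{CN}$ transcripts. For measurements, $o$ has $O(N)$ coordinates and $p(o\mid V)\le\exp(-\|o-A_oV\|^2/2)$. Here $A_o$ is a linear map of bounded norm determined by $o$. By (6),

$$p(o)\le e^{-\|o\|^2/8}+\Pr\{\langle o,A_oV\rangle\ge\|o\|^2/2\}\le2e^{-c\|o\|^2},$$

which gives the integral bound.

Consequently $\Pr\{p(o)<e^{-K}\}\le e^{-K/2}e^{CN}\le e^{-N}$ when $K$ is a large enough multiple of $N$. Outside this event, the joint posterior density $p(o\mid V)/p(o)$ is at most $e^K$, and so are its marginals. A union bound over rounds finishes the proof. ∎

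Call a transcript *good* if all these density bounds hold.

**Lemma A.2 (Splitting by rounds).** *There are random elements $Y_{i,r}$, for $1\le r\le R$, each a function of $\mathcal F_{r-1}$, $V_i$ and player $i$'s broadcast in round $r$, such that*

$$\mathbb E[Y_{i,r}\otimes Y_{i,r}\mid\mathcal F_{r-1}]\preceq CI,\qquad\mathbb E[\|Y_{i,r}\|_F^2\mid\mathcal F_{r-1}]\le CN.\tag{7}$$

*On good transcripts, $\mathbb E[V_i\mid\mathcal F_R]=\sum_r\mathbb E[Y_{i,r}\mid\mathcal F_R]$.*

*Proof.* Drop the index $i$ and treat $V$ as a vector. Let $A$ be a contraction of rank at most $k$. For a standard Gaussian $g$ and a small constant $c_0>0$, (6) gives

$$\mathbb Ee^{c_0\|AV\|^2}=\mathbb Ee^{\sqrt{2c_0}\langle g,AV\rangle}\le\mathbb Ee^{2c_0C\|A^\top g\|^2}\le e^k.$$

Under any posterior of density at most $e^K$, Jensen's inequality then gives

$$\mathbb E_{\rm post}\|AV\|^2\le(K+k)/c_0.\tag{8}$$

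Taking $k=1$ shows that such a posterior mean has squared norm $O(N)$. Taking also $K=0$ shows that the prior covariance is at most $I/c_0$.

Put $\bar V_r=\mathbb E[V\mid\mathcal F_r]$ and $L_0=I$. Define recursively

$$\Sigma_r=L_{r-1}\operatorname{Cov}(V\mid\mathcal F_r)L_{r-1}^\top,\qquad L_r=(I-\Pi_r)L_{r-1},\qquad X_r=L_r(V-\bar V_r),$$

where $\Pi_r$ is the spectral projection of $\Sigma_r$ onto eigenvalues above $2/c_0$. Then $X_0=V$. Given $\mathcal F_r$, the vector $X_r$ is centered and has covariance at most $2I/c_0$.

Set $Y_r=X_{r-1}-X_r$ and $\mu_r=L_{r-1}(\bar V_r-\bar V_{r-1})$. Since $Y_r=\mu_r+\Pi_rL_{r-1}(V-\bar V_r)$,

$$\mathbb E[Y_r\otimes Y_r\mid\mathcal F_r]=\mu_r\otimes\mu_r+\Pi_r\Sigma_r\preceq\mu_r\otimes\mu_r+\Sigma_r=\mathbb E[X_{r-1}\otimes X_{r-1}\mid\mathcal F_r].$$

Conditioning on $\mathcal F_{r-1}$ proves the first bound in (7).

Suppose this player's posteriors at rounds $r-1$ and $r$ both have density at most $e^K$. Then $\|\mu_r\|^2\le CN$. With $k=\operatorname{rank}\Pi_r$, applying (8) to $\Pi_rL_{r-1}$ gives

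$$2k/c_0\le\operatorname{tr}(\Pi_r\Sigma_r)\le(K+k)/c_0.$$

Thus $k\le K$ and $\mathbb E[\|Y_r\|^2\mid\mathcal F_r]\le CN$.

If either density bound fails, replace $Y_r$ by zero. This preserves the first bound in (7) and proves the second. On good transcripts, $V=\sum_rY_r+X_R$, and $X_R$ is conditionally centered. ∎

### A.3 Proof of Theorem 5.2

*Proof strategy.* We assign each factor of $T$ to a round and integrate out the factors in reverse order. A matrix that precedes both of its neighbors saves a factor $N/d^2$. With few rounds, there must be many such matrices.

We have $\mathbb ET^2=d$. Transcripts that are not good therefore contribute at most $\sqrt{dRe^{-N}}=o(1)$.

For a pattern $\mathbf r=(r_0,\dots,r_{m+1})\in\{1,\dots,R\}^{m+2}$, put $W_i=Y_{i,r_i}$ at the ends and $W_i=Y_{i,r_i}/\sqrt d$ otherwise. Conditional independence, Lemma A.2 and Jensen's inequality give

$$|\mathbb E\chi T|\le\sum_{\mathbf r}\left(\mathbb E\,|W_{m+1}^\top W_m\cdots W_1W_0|^2\right)^{1/2}+o(1).\tag{9}$$

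Fix one pattern.

**Choosing an order.** Call a position $i\in\{1,\dots,m\}$ *free* if neither neighbor has a smaller round. In each maximal run of consecutive free positions, mark the first, third, and so on. Order all positions by round, putting marked positions first within each round. Marked positions are not adjacent, so each precedes both of its neighbors.

From any position, repeatedly move to a neighbor with a smaller round. After at most $R-1$ moves, this stops at an end or at a free position. Each free position belongs to $\{i,i+1\}$ for some marked $i$. Each such pair therefore accounts for at most $2R$ positions, and each end for at most $R$. Hence

$$m+2\le2R\,(\#\text{marked}+1),$$

so at least $j$ positions are marked.

**Integrating out the factors.** Delete positions in reverse order. At each stage the remaining positions form intervals. Track the product, over these intervals, of the squared Frobenius norm of the corresponding product of $W_i$'s.

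When position $i$ is deleted, all remaining positions have round at most $r_i$. Given $\mathcal F_{r_i-1}$, their factors are independent of $W_i$. For a matrix position and fixed $P,P'$, (7) gives

$$\mathbb E\|PW_iP'\|_F^2\le\frac Cd\|P\|_F^2\|P'\|_F^2,\qquad\mathbb E\|W_i\|_F^2\le\frac{CN}d.$$

For an end position it gives $\mathbb E\|PW_i\|^2\le C\|P\|_F^2$ and $\mathbb E\|W_i\|^2\le C\min\{d,N\}$. All these expectations are conditional on $\mathcal F_{r_i-1}$. Up to constants, a deletion thus contributes the following factor.

| Position | Remaining neighbors | Factor |
|---|---|---|
| matrix | two | $1/d$ |
| matrix | one | $\min\{1,N/d\}$ |
| matrix | none | $N/d$ |
| end | one | $1$ |
| end | none | $\min\{d,N\}$ |

Let $k_2$, $k_0$ and $k_e$ count the deletions in the first, third and fifth rows. The number of intervals goes from one to zero, so $k_0+k_e=k_2+1$. Every marked position falls in the third row, so $k_0\ge j$.

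Taking the first entry of each minimum bounds the second moment in (9) by

$$Cd^{k_e-k_2}(N/d)^{k_0}=Cd(N/d^2)^{k_0}\le Cd(N/d^2)^j.$$

Taking the second entry bounds it by

$$Cd^{-k_2}(N/d)^{m-k_2}N^{k_e}=C(N/d)^mN^{1-k_0}\le CN^{m+1}/d^m.$$

The number of patterns is constant, which completes the proof. ∎

### A.4 The Hard Bilevel Instance

**Lemma A.3 (Tridiagonal realization).** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,m$, with spectrum in $(\lambda,1)$ and $\varphi(J)_{m0}>\sqrt\epsilon$. Moreover, $J-\lambda I=\sum_{i=1}^mJ^{(i)}$, where $J^{(i)}$ is supported on $\{i-1,i\}$ and positive definite there.*

*Proof.* Chebyshev's equioscillation theorem gives $m+1$ points at which the best approximation error of degree $m-1$ alternates between $\pm E_{m-1}$. Normalized divided-difference weights on these points form a signed measure $\nu$ of total variation one. It annihilates polynomials of degree below $m$, and its sign can be chosen so that $\int\varphi\,d\nu=E_{m-1}$.

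In $L^2(|\nu|)$, take orthonormal polynomials $p_0=1,p_1,\dots,p_m$. The function $\operatorname{sign}\nu$ is a unit vector orthogonal to $p_0,\dots,p_{m-1}$, so we may take $p_m=\operatorname{sign}\nu$. In this basis, multiplication by the variable is a tridiagonal matrix $J$ with $\varphi(J)_{m0}=E_{m-1}$. Shrink $J$ slightly toward $\frac{1+\lambda}2I$ to obtain the first claim.

For small $\delta>0$, the matrix $J-(\lambda+\delta)I$ has a bidiagonal Cholesky factor. The outer products of its columns are supported on adjacent pairs. Group them by pair, and distribute $\delta I$ so that each pair receives a positive amount on both diagonal entries. ∎

Put $d=\lfloor q/(m+1)\rfloor-2$. Select $m+1$ disjoint coordinate blocks of size $d+2$, indexed by $0,\dots,m$. Fix a small $\eta>0$, and put $\sigma=\eta/\sqrt d$ and $\rho=1-4\eta$.

Draw the following independently: Haar matrices $U_0,\dots,U_m\in O(d+2)$, standard Gaussian matrices $g_1,\dots,g_m$, and standard Gaussian vectors $g_0,g_{m+1},\gamma,\gamma'$. For $\alpha,\beta\in\mathbb R^{d+2}$, define

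$$O_i=U_iU_{i-1}^\top+\sigma g_i,\qquad a=U_0(\alpha+\sigma\gamma)+\sigma g_0,\qquad b=U_m(\beta+\sigma\gamma')+\sigma g_{m+1}.\tag{10}$$

Place $a$ in block $0$ and $b$ in block $m$. Label $m+2$ of the agents $0,\dots,m+1$ and assign the data as follows.

- Agent $0$ has $a_0=na$, and agent $m+1$ has $b_{m+1}=nb$. All other local vectors are zero.
- Agent $i\in\{1,\dots,m\}$ has Hessian $\lambda I$ plus the following matrix on blocks $i-1,i$:
$$n\begin{pmatrix}J^{(i)}_{i-1,i-1}I&J_{i,i-1}O_i^\top\\ J_{i,i-1}O_i&J^{(i)}_{ii}I\end{pmatrix}.$$
- All other local Hessians are $\lambda I$.

There is no sample noise. We use the parameters

$$\alpha_\vartheta=\rho(\cos\vartheta\,e_1+\sin\vartheta\,e_2),\qquad\beta=\rho e_1.$$

With probability $1-o(1)$, the Gaussian matrices multiplied by $\sigma$ have norm at most $3\eta$, and the Gaussian vectors multiplied by $\sigma$ have norm at most $2\eta$. On this event $\|a\|,\|b\|\le1$. On the selected blocks, $H$ is within $C\eta$ of $U(J\otimes I)U^\top$, where $U=\operatorname{diag}(U_0,\dots,U_m)$. For small $\eta$, this gives $H_i\succeq\lambda I$, $H\preceq I$ and $\|H_i\|\le n$. So Assumption 3.1 holds.

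Without the Gaussian terms, $\theta=\rho^2\varphi(J)_{m0}\cos\vartheta$. By polynomial approximation, $H\mapsto\varphi(H)$ has a modulus of continuity independent of dimension. Fix $\theta_0$ strictly between $\sqrt\epsilon$ and $\varphi(J)_{m0}$. For a sufficiently small constant $\eta$, with probability $1-o(1)$,

$$\theta\ge\theta_0\ \text{ if }\vartheta=0,\qquad\theta\le-\theta_0\ \text{ if }\vartheta=\pi.\tag{11}$$

**Lemma A.4 (Rotation identity).** *Let $\chi$ be a bounded measurable function of the data (10). Let $h(\vartheta)$ be its expectation at $(\alpha_\vartheta,\beta)$. Then*

$$h'(\vartheta)=-\frac{\rho^2\sin\vartheta}{\eta^2}\,\mathbb E\Big[\chi\sum_{k=3}^{d+2}\gamma_k\gamma_k'\Big].$$

*Proof.* Let $\Psi(\alpha,\beta)=\mathbb E\chi$ for general $\alpha,\beta$. This is a Gaussian convolution, so it is smooth and

$$\partial_{\alpha_k}\partial_{\beta_k}\Psi=\sigma^{-2}\mathbb E[\chi\gamma_k\gamma_k'].$$

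Right-multiplying every $U_i$ by the same orthogonal matrix preserves their joint law and leaves each $O_i$ unchanged. Hence $\Psi$ is invariant under simultaneous rotations of $\alpha$ and $\beta$. Rotation in the coordinate plane $(2,k)$, for $k\ge3$, gives

$$(\alpha_2\partial_{\alpha_k}-\alpha_k\partial_{\alpha_2}+\beta_2\partial_{\beta_k}-\beta_k\partial_{\beta_2})\Psi=0.$$

Differentiate in $\beta_k$ and evaluate at $(\alpha_\vartheta,\rho e_1)$. The result is

$$\partial_{\beta_2}\Psi=\rho\sin\vartheta\,\partial_{\alpha_k}\partial_{\beta_k}\Psi.$$

Rotation in the plane $(1,2)$ gives $h'=-\rho\,\partial_{\beta_2}\Psi$. Average over the $d$ choices of $k$ and use $d\sigma^2=\eta^2$. ∎

### A.5 Proof of Theorem 5.3

*Proof strategy.* A successful protocol must separate $h(0)$ from $h(\pi)$. After conditioning on two columns of each $U_i$, the derivative $h'$ becomes a correlation in the chain game.

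**Upper bounds.** Combine the estimates of Theorem 5.1 using the best polynomial of degree $m$. The squared bias is at most $E_m^2<\epsilon$, and the variance is at most $C/S$. Choose $S$ so that their sum is below $\epsilon$.

To bound bits in the worst case, cap each agent at a large multiple of the expected total. An agent that reaches its cap signals this, and the output is then zero. By Markov's inequality and $|\theta|\le\|\varphi\|_\infty$, the added error can be made arbitrarily small. Taking $R=\lceil(m+2)/2\rceil$ gives the bound on $\mathsf Q_\infty$.

**Reduction to the chain game.** Suppose a protocol achieves (1) with $N$ evaluations or $N$ bits. Extend it to invalid instances, stopping each agent when it reaches that budget. Let $\chi$ be the output clipped to $[-\theta_0,\theta_0]$ and divided by $\theta_0$. Let $h$ also average over the protocol's randomness. On valid instances $\mathbb E|\hat x-\theta|\le\sqrt\epsilon$, so (11) gives

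$$h(0)-h(\pi)\ge2(1-\sqrt\epsilon/\theta_0)-o(1).\tag{12}$$

Fix $\vartheta$. Condition on the protocol's randomness, the first two columns of every $U_i$, and the first two coordinates of $\gamma$ and $\gamma'$. We can then write $U_i=P_i\operatorname{diag}(I_2,U_i')$, with $P_i$ fixed and the $U_i'$ independent Haar matrices in $O(d)$. Set

$$Z_0=U_0'\gamma_{\ge3},\qquad Z_i=U_i'U_{i-1}'^\top\ \ (1\le i\le m),\qquad Z_{m+1}=U_m'\gamma'_{\ge3}.$$

These variables are independent and have the laws of the chain game. Their product telescopes to $T=\sum_{k\ge3}\gamma_k\gamma_k'$.

After division by $\sigma$, the object held by agent $i$ in (10) is a fixed shift of $A_iV_i+g_i$, with $\|A_i\|\le1/\eta$. Each evaluation is an affine measurement of that object. An evaluation protocol can therefore be simulated by broadcasting the measurement results. For a bit protocol, condition also on the $g_i$. Unlabeled agents have known data, so anyone can simulate them. In both cases we obtain an $R$-round protocol of cost $N$.

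By Lemma A.4,

$$h(0)-h(\pi)\le2\eta^{-2}\sup|\mathbb E\chi T|,\tag{13}$$

where the supremum is over these conditioned protocols.

**Fixed number of rounds.** Take $N=\lfloor c_1q^{e(m,R)}\rfloor$ with $c_1>0$ small. Since $d=\Theta(q)$, Theorem 5.2 bounds (13) by $C\sqrt{c_1}+o(1)$. Here we use its second bound when $j=0$ and its first bound otherwise. For small $c_1$ and large $q$, this contradicts (12).

**Unlimited rounds.** Condition also on the $g_i$, and list the $N\le d$ evaluations in sequence. Each answer is determined by

$$\langle w_0,Z_0\rangle,\qquad w_i^\top Z_iw_{i-1}\ \ (1\le i\le m),\qquad\langle w_m,Z_{m+1}\rangle,$$

where the vectors $w_i\in\mathbb R^d$ are determined by the query. Orthogonal changes of basis in these $m+1$ spaces preserve both $T$ and the law of $Z$.

Call the first $k$ entries of the end vectors, together with the leading $k\times k$ blocks of the matrices, the *$k$-corner*. We claim that after $k$ evaluations there are adaptively chosen bases in which $Z$ has its original law and the whole history is a function of the $k$-corner.

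Assume this for $k$. The next query is then a function of the $k$-corner. Apply rotations that fix the first $k$ basis vectors and move each $w_i$ into the span of the first $k+1$. Given the $k$-corner, the law of $Z$ is invariant under these rotations. This proves the claim for $k+1$.

Thus $\chi$ is a function of the $N$-corner. Entries outside the corner have conditional mean zero by sign symmetry, so the conditional mean of $T$ is the product of the corners. Each matrix corner multiplies the expected squared norm of a vector by $N/d$. Therefore

$$|\mathbb E\chi T|\le\big(N(N/d)^m\big)^{1/2}.$$

Together with (12) and (13), this gives $N=\Omega(q^{m/(m+1)})$. ∎

### A.6 Proof of Corollary 5.4

*Part 1.* Choose a smooth, odd, bounded $\psi$ with $0\le\psi'\le1$, bounded $\psi''$, and $\psi(x)=x$ on $[-2\kappa,2\kappa]$. Replace $x$ by $\psi(x)$ in $G_i$, and replace $x^2/2$ by $\int_0^x\psi$ in $F_i$.

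The upper gradients and cross derivatives are now bounded and Lipschitz. Lower solutions are bounded even when the agents use different values of $x$, and $\Phi$ is bounded below. The cited assumptions therefore hold. Evaluations remain affine measurements of the same form.

We have $\Phi'=\psi-\theta\psi'$ and $|\theta|\le\kappa$. Thus $\Phi'(x)=x-\theta$ for $|x|\le2\kappa$. For $x>2\kappa$ we have $\Phi'(x)\ge\kappa-\theta$, and the case $x<-2\kappa$ is symmetric. Clipping an $\epsilon$-stationary output to $[-\kappa,\kappa]$ therefore achieves (1).

*Part 2.* Give every agent the aggregate objectives of the hard instance with $m+2$ agents. Those $m+2$ agents can simulate each batch in one round, by evaluating their own losses at the same points. This multiplies the number of evaluations by $m+2$.

*Part 3.* On the class of Section 3, the sampled Hessian, cross derivative and upper $y$-gradient of DZBO do not depend on the stencil's base point. Its upper $x$-gradient does not depend on the data or on $y$. In full and vector modes, all stencil directions are drawn independently of the history. The outer iterates are therefore functions of a single batch of evaluations, and part 2 applies with $R=1$. The upper bound is Theorem 5.3 with $j=0$. ∎

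## B Limitations and Future Work

**Model scope.** The upper bounds concern quadratic lower levels and assume shared randomness. The lower bounds extend to every class containing the hard instances. We do not determine the trade-off when the upper dimension grows with $q$.

**Accuracy.** The results fix $\epsilon$ and let $q$ grow. The constants may grow quickly with $m$, and the boundary values $\sqrt\epsilon=E_k$ are excluded. We make no claim about speedups at moderate dimension.

**Agents and rounds.** With unrestricted local computation, the lower bound uses one agent per factor of the chain. Whether two agents suffice is open. The constant in the bit bound depends on $R$, so for unlimited rounds we determine only the number of evaluations.
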